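# Learning Equilibria Across Multiple Time Scales at a Near-Minimax Rate: A Multilevel Guess-and-Check Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao et al. studied a satellite and a ground terminal that learn with different control cycles, rewards and discount factors, and stated convergence and error bounds for the pair. We treat any number of agents with arbitrary cycles and arbitrarily coupled rewards, without contraction, uniqueness or stability assumptions. From $n$ sampled transitions per state–action pair, our scheme returns periodic Markov policies. For each agent $k$, with reward bound $R_k$ and discount factor $\gamma_k$, the value error and the gain from deviating are both $\widetilde O(R_k(1-\gamma_k)^{-3/2}n^{-1/2})$ at every state. The numbers of states, actions and agents and the cycle lengths enter only through logarithms. The bound holds at every sample size and is minimax optimal up to logarithms. In contrast, every equilibrium of the empirical game can have constant error until $n$ is nearly the number of states. The main tool is an estimator that answers adaptively chosen queries at the rate $n^{-1/2}$, up to logarithms.

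## I. Introduction

In a non-terrestrial network, a satellite with little computing power revises its beam once in many slots, while the user equipment (UE) reacts in every slot. Each has its own reward and discount factor, and the policy of one is part of the environment of the other. Cao et al. [1] model this as a two-time-scale Markov decision process (MDP). Their Theorem 1 states that the learned policies converge almost surely to a mutually optimal pair. Their Theorem 2 states that, after $n$ training slots and with probability $1-\delta$, the value error of agent $k$ is bounded by

$$
\frac{4R_k}{1-\gamma_k}\left(\frac1{n(1-\gamma_k)}+2\sqrt{\frac2n\ln\frac{2|\mathcal S_k||\mathcal A_k|}{\delta}}\right).\tag{1}
$$

Two obstacles stand in the way of a general theorem of this kind. First, an agent's Bellman operator is a contraction only while the other policies are frozen. The coupled system can have many equilibria, and they need not vary continuously with the model. Second, learned values depend on the samples used to estimate their expectations. Controlling all value functions at once removes this dependence, but takes a number of samples per pair proportional to the number of states.

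This paper overcomes both obstacles with a new tabular scheme. The contributions are as follows.

- We bound the error of every agent in terms of its own reward range and discount factor, for any number of agents and time scales (Theorem 2). The bound covers the learned policies as well as the values. It implies almost sure convergence to the set of equilibria, and to the global optimum when the agents share one objective (Theorem 1).
- We show that this rate is optimal up to logarithms for all cycle lengths (Theorem 3). The horizon dependence in (1) is therefore unattainable with sampled transitions. We recover the form of (1), up to logarithms, under a variance condition.
- We show that solving the empirical game does not achieve the rate, whichever equilibrium is selected (Proposition 1).

To our knowledge, Theorem 2 is new even for stationary Nash equilibria of ordinary two-player general-sum discounted games.

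Section II reviews earlier work and Section III gives the model. Section IV presents the scheme and its guarantees, Section V examines their sharpness, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

The analysis in [1] builds on two-time-scale stochastic approximation [2]. Finite-time results now cover arbitrary norms [3], the $O(1/n)$ mean-square rate [4], and concentration under Markov noise [5]. They rely on contraction or stability conditions that general coupled rewards need not satisfy. Asymptotic convergence of hierarchical Q-learning is studied in [6], and periodic policies for cooperative agents with different cycles in [7].

For one agent with a simulator, $(1-\gamma)^{-3}\epsilon^{-2}$ samples per pair are necessary and sufficient up to logarithms [8], at every accuracy [9]. Zurek and Chen recently settled this complexity up to constants [10]. The same horizon dependence is known for zero-sum games [11]. For general-sum games, [12] and [14] learn nonstationary coarse correlated equilibria, and the episodic Nash guarantee of [13] pays an extra factor of the number of states.

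The closest work is that of Subramanian, Sinha and Mahajan [15]. They prove that Markov perfect equilibria are robust to model errors. They also state a per-pair sample bound, logarithmic in the number of states, for equilibria of the empirical game. Proposition 1 shows that no bound of this form holds for that estimator, because empirical equilibrium values can encode the sample.

Our estimator draws on adaptive data analysis. Guessing an answer and updating only after a failed check comes from [16], and counting transcripts comes from [17], [18]. With logarithmic dependence on the domain size and the number of queries, the best earlier error bound we know is of order $n^{-1/3}$ [19]. That rate is optimal for mechanisms that must also be accurate on their whole sample [20], which ours need not be. We also use the Gaussian mixture potential of [21] in the manner of coin betting [22], and a telescoping sum as in multilevel Monte Carlo [23]. The new step is to let each batch correct the overfitting of the next, with geometrically graded update budgets.

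## III. System Model and Problem Formulation

### A. System Model

There are $K$ agents, a finite state set $\mathcal S$, and a finite set $\mathcal A=\prod_k\mathcal A_k$ of joint actions. In each slot the state moves according to an unknown kernel $P(\cdot\mid s,a)$.

The recursions analyzed in [1] update all states in every training slot. Accordingly, a *training slot* here supplies one draw from $P(\cdot\mid s,a)$ for every pair $(s,a)$. All draws are independent.

### B. Multi-Time-Scale Decision Mechanism

Agent $k$ is *due* in the slots divisible by its cycle $T_k$, and otherwise holds its last action. Let $T=\operatorname{lcm}(T_1,\dots,T_K)$, and call $p=t\bmod T$ the phase of slot $t$.

The agents observe the augmented state $x\in\mathcal X$, which consists of the phase, the state and the held actions. A triple $z=(p,s,a)$ and a next state $s'$ determine the next augmented state $x^+(z,s')$. Agent $k$ has a known reward $r_k(z,s')\in[0,R_k]$, where $R_k>0$, and a per-slot discount factor $\gamma_k\in(0,1)$. Put $B_k=R_k/(1-\gamma_k)$.

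At $x$, each agent has a finite set of *moves*, and the moves determine the joint action. An agent that is not due has a single move. If the due agents act simultaneously, a move is an action. If they act in order, as in [1], a move is a map from the actions announced earlier in the slot to the agent's own action.

### C. Problem Formulation

A policy $\pi_k$ assigns a distribution over moves to each $x$. The agents randomize independently. These policies are periodic in time, and stationary if all $T_k=1$. For a profile $\pi$, define

$$
V_k^\pi(x)=\mathbb E_x^\pi\sum_{t\ge0}\gamma_k^t\,r_k(z_t,s_{t+1}),\qquad
V_k^{*,\pi}(x)=\max_{\pi_k'}V_k^{(\pi_k',\pi_{-k})}(x).
$$

With $\pi_{-k}$ fixed, agent $k$ faces a finite MDP. One deterministic policy therefore attains the maximum at every $x$, and history-dependent policies do no better.

**Definition 1.** A profile $\pi$ is an *equilibrium* if $V_k^\pi=V_k^{*,\pi}$ for all $k$. The error of an output $(\hat\pi,\hat V)$ for agent $k$ is

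$$
\mathrm{err}_k=\max\left\{\|\hat V_k-V_k^{*,\hat\pi}\|_\infty,\ \|V_k^{*,\hat\pi}-V_k^{\hat\pi}\|_\infty\right\}.
$$

The *team case* is the case in which all agents have the same $r_k$, $R_k$ and $\gamma_k$. There we ask for more, and replace $V_k^{*,\hat\pi}$ by the global optimum $\max_\pi V_k^\pi$.

Outside the team case, the distance to the value of an exact equilibrium admits no uniform rate. For example, agent 1 may choose between two actions that are statistically indistinguishable for itself but pay agent 2 either $0$ or $R_2$. This is why optimality is measured against the policies that the other agents have learned.

## IV. Multilevel Guess-and-Check Scheme

### A. Failure of the Empirical Game

The natural approach replaces $P$ by the observed transition frequencies and solves the resulting game.

**Proposition 1.** *For every $n$ there is a game with $O(n\log(n+1))$ states, two agents with two actions each, $T_k=R_k=1$ and $\gamma_k=1/10$, with the following property. With probability at least $1/2$, every equilibrium $\hat\pi$ of the empirical game satisfies $\|V_1^{*,\hat\pi}-V_1^{\hat\pi}\|_\infty\ge2\cdot10^{-4}$ in the true game.*

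*Proof.* See Appendix A. ∎

The scheme below avoids this failure by limiting what the equilibrium computation can learn about each batch of samples.

### B. Design of the Scheme

For $n\ge2$ and $\delta\in(0,1)$, set

$$
L=\lceil\log_2n\rceil,\qquad \lambda=4\ln(n|\mathcal S|),\qquad \iota=12\ln\frac{nKT|\mathcal S||\mathcal A|}{\delta},
$$

$$
\tau=\frac{2^{20}L^3\lambda\iota}{n},\qquad \theta=\frac{\tau}{8L},\qquad \Lambda=2^{18}\lambda L^2.\tag{2}
$$

If $\tau>1$, the scheme returns any profile and $\hat V=0$. In the rest of this subsection $\tau\le1$, so $n\ge2^{20}$.

**1) Forecasts and checks.** Each pair $(s,a)$ has its own copy of the following construction, shared by all agents and phases. Write $Pc$ for the mean of $c:\mathcal S\to\mathbb R$ under $P(\cdot\mid s,a)$. Form $L$ disjoint batches of $n_0=\lfloor n/L\rfloor$ samples, and write $\hat P_lc$ for the mean over batch $l$.

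Level $l\in\{1,\dots,L\}$ stores two functions $g_l,N_l$ on $\mathcal S$, both initially zero. Put $N_0=0$, and define the potential

$$
\Phi(g,N)=\frac{\theta}{|\mathcal S|}\sum_{s'}\sqrt{\frac{\tau}{N(s')+\tau}}\,\exp\frac{g(s')^2}{2(N(s')+\tau)}.
$$

A *query* is a function $c:\mathcal S\to[-1,1]$. Its *forecast* is $F(c)=\sum_lF_l(c)$, where

$$
F_l(c)=\tfrac12\left[\Phi(g_l+c,N_l+c^2)-\Phi(g_l-c,N_l+c^2)\right].
$$

With the weights $w_l=\mathbf 1\{N_{l-1}\le\Lambda,\ N_l\le\Lambda\}$, the *target* of level $l$ is

$$
D_l(c)=\hat P_l(w_lc)-\hat P_{l+1}(w_{l+1}c).
$$

The second term is omitted for $l=L$. The *check* of $c$ at level $l$ passes if $|D_l(c)-F_l(c)|\le\theta$. If it fails, let $\chi$ be the sign of $D_l(c)-F_l(c)$, and update

$$
g_l\leftarrow g_l+\chi c,\qquad N_l\leftarrow N_l+c^2.\tag{3}
$$

**2) Variance-adaptive estimates.** Given $f:\mathcal S\to[0,1]$, start from $\mu_0=0$ and $v_0=1$. For $j=0,\dots,L$, put

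$$
\begin{aligned}
c_j&=(f-\mu_j)\sqrt{\tau/v_j},\\
\mu_{j+1}&=\operatorname{clip}_{[0,1]}\left(\mu_j+\sqrt{v_j/\tau}\,F(c_j)\right),\\
v_{j+1}&=\operatorname{clip}_{[\tau,1]}\left((v_j/\tau)F(c_j^2)+v_j/4+\tau\right).
\end{aligned}\tag{4}
$$

Define $\mathrm{Est}_{s,a}(f)=\mu_{L+1}$. We call the queries $c_0,c_0^2,\dots,c_L,c_L^2$, in this order, the *chain* of $f$. The estimate is continuous in $f$. It uses the stored functions but does not read the samples.

**3) Candidate equilibria.** For $V_k\in[0,B_k]^{\mathcal X}$ and $z=(p,s,a)$, let

$$
f_{k,z}(s')=r_k(z,s')+\gamma_kV_k(x^+(z,s')),\qquad Q_k(z)=B_k\,\mathrm{Est}_{s,a}(f_{k,z}/B_k).
$$

Both take values in $[0,B_k]$. For a profile $\nu$, let $(\mathbb E_\nu Q_k)(x)$ be the mean of $Q_k(z)$ when the moves at $x$ are drawn from $\nu$. A *candidate* is a pair $(\pi,V)$ such that

$$
\mathbb E_\pi Q_k=V_k,\qquad \mathbb E_{(\pi_k',\pi_{-k})}Q_k\le V_k\qquad\text{for all }k\text{ and }\pi_k'.\tag{5}
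$$

**Lemma 1.** *A candidate exists whatever the stored functions are. In the team case, there is a candidate with deterministic $\pi$ and with $\mathbb E_\nu Q_k\le V_k$ for every profile $\nu$.*

*Proof.* See Appendix B. ∎

Fix a deterministic rule that selects a candidate from the stored functions. In the team case it selects one of the second kind.

**Algorithm 1.** Repeat the following round.

1. Select a candidate $(\pi,V)$.
2. Go through all $(k,z)$ in a fixed order. Check the queries in the chain of $f_{k,z}/B_k$ in order, each at levels $1,\dots,L$.
3. If every check passes, return $(\pi,V)$.
4. Otherwise, end the round at the first failed check and apply (3). If this is the $2^l$-th update of level $l$ of that pair, *abort* and return $(\pi,V)$.

### C. Convergence Analysis

The central fact is that the update budgets are not exhausted. After $m$ updates, a level has found a total discrepancy of order $m\theta$ between two batches. The potential forces the signed sum of the corresponding queries to grow only like $\sqrt m$. Independent batches can disagree this much on so small a function only if it carries more information about them than the checks have revealed.

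**Proposition 2.** *Let $\tau\le1$. With probability at least $1-\delta$, Algorithm 1 does not abort and its output satisfies*

$$
|Q_k(z)-Pf_{k,z}|\le\sqrt\tau\,\sigma_{k,z}+\tau B_k\qquad\text{for all }k,z.\tag{6}
$$

*Here $Pf_{k,z}$ and $\sigma_{k,z}$ are the mean and standard deviation of $f_{k,z}$ under $P(\cdot\mid s,a)$.*

*Proof.* See Appendix C. ∎

This gives the following counterparts of the two theorems and the corollary of [1].

**Theorem 1.** *Let $(\pi^n,V^n)$ be the output on the first $n$ training slots with $\delta=n^{-2}$. Almost surely, $\max_k\mathrm{err}_k=O(n^{-1/2}\ln^{5/2}n)$, and the distance from $(\pi^n,V^n)$ to the set $\{(\pi,V^\pi):\pi\text{ is an equilibrium}\}$ tends to zero. In the team case, almost surely $\pi^n$ is globally optimal for all large $n$.*

*Proof.* See Appendix E. ∎

**Theorem 2 (main result).** *For every system in Section III, every $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all agents satisfy*

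$$
\mathrm{err}_k\le\frac{4R_k\sqrt\tau}{(1-\gamma_k)^{3/2}}
\le\frac{CR_k}{(1-\gamma_k)^{3/2}}\sqrt{\frac{\ln^3n\;\ln(n|\mathcal S|)\;\ln(nKT|\mathcal S||\mathcal A|/\delta)}{n}},\tag{7}
$$

*where $C$ is an absolute constant. On the same event, with $\sigma_k=\max_z\sigma_{k,z}$ evaluated at the output,*

$$
\mathrm{err}_k\le\frac{2}{1-\gamma_k}\left(\frac{R_k\tau}{1-\gamma_k}+\sigma_k\sqrt\tau\right).\tag{8}
$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $0<\epsilon_k\le B_k$ and $\Gamma=\max_kR_k^2/((1-\gamma_k)^3\epsilon_k^2)$. Then*

$$
n=O\left(\Gamma\ln^5\frac{2\Gamma KT|\mathcal S||\mathcal A|}{\delta}\right)
$$

*training slots give $\mathrm{err}_k\le\epsilon_k$ for all $k$ with probability at least $1-\delta$.*

*Proof.* With a large enough absolute constant, (2) gives $16\Gamma\tau\le1$. Now apply (7). ∎

## V. Performance Limits and Comparison

### A. Lower Bound

The next result adapts the construction of [8] to held actions.

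**Theorem 3.** *Fix the cycles, an agent $k$ with $\gamma_k\ge1/2$, a sample size $n$, and $\delta\le1/8$. For every learner and each of the two terms in $\mathrm{err}_k$, there is a two-state system in which, with probability greater than $\delta$, that term is at least*

$$
\frac{R_k}{128(1-\gamma_k)}\min\left\{1,\sqrt{\frac{\ln(1/\delta)}{(1-\gamma_k)n}}\right\}.
$$

*Proof.* See Appendix F. ∎

Since $\mathrm{err}_k\le B_k$ always holds for our scheme, its worst-case error is optimal up to logarithms at every sample size.

### B. The Satellite and the UE

In [1], the UE has cycle $1$, and Theorem 2 applies to it directly. The satellite averages a per-slot reward, bounded by some $R_H$, over its cycle $T$, and discounts by $\gamma_H$ per cycle. To represent this, take $\gamma_1=\gamma_H^{1/T}$ and multiply the reward at phase $p$ by $\gamma_1^{-p}/T$. Then $R_1\le R_H/(T\gamma_H)$ and $1-\gamma_1\ge(1-\gamma_H)/T$, so

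$$
\mathrm{err}_1\le\frac{4R_H\sqrt{T\tau}}{\gamma_H(1-\gamma_H)^{3/2}}.
$$

The satellite's effective sample size is thus $n/T$, its number of control cycles.

When $\sigma_k\le R_k$, the bound (8) has the form (1) up to constants and logarithms. Some such condition is necessary. For $n\ge(1-\gamma_k)^{-2}$ and $\gamma_k$ close to one, with the other parameters fixed, the lower bound of Theorem 3 exceeds (1).

### C. Scope

Our guarantees concern sample size under centralized tabular training. They do not cover the neural implementation in [1], and the constants are not optimized. We do not claim that selecting a candidate is computationally efficient. Computing approximate stationary equilibria is PPAD-hard even when the model is known [14].

## VI. Conclusion

Agents with different cycles, rewards and discount factors can learn a periodic Markov equilibrium from as few samples per state–action pair as a single agent needs, up to logarithms. The empirical game does not achieve this rate, while a hierarchy of checked forecasts does. The exact logarithmic factors remain open.

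## Appendix A: Proof of Proposition 1

We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ then preserves equilibria and halves all gains. Unspecified rewards are zero, and actions matter only where stated. Put

$$
\gamma=\tfrac1{10},\quad q=\lceil\log_2(n+1)\rceil,\quad d=10nq,\quad \kappa=\gamma^{d+1}/n,\quad t_j=\kappa\gamma^{3(j-1)}2^{-j}.
$$

The game has the following $O(d)$ states.

- At $s_0$, agent 1 either *enters*, moving to $o$, or *quits*, receiving $\gamma^3/2$ and moving to an absorbing state.
- From $o$, the next state is uniform on $10n$ leaves. This is the only random transition. An agent that plays its second action at $o$ receives $-1$.
- Leaf $i$ pays agent 2 the amount $2^{-qi}+2^{-d-1}/n$ and leads to $y_{qi}$.
- From $x_0$, a path of $d$ steps leads to $o$.
- At $y_j$, for $1\le j\le d$, agent 2 chooses a one-step or a two-step path to $x_{j-1}$. The two-step choice immediately pays $1$ to agent 1 and $(\gamma-\gamma^2)t_j$ to agent 2.
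- At $x_j$, for $1\le j\le d$, agent 1 chooses a one-step or a two-step path to $y_j$. The one-step choice immediately pays $-\gamma(\gamma-\gamma^2)t_j$ to agent 2. The two-step choice immediately pays $(\gamma-\gamma^2)/2$ to agent 1 and $-\gamma^3t_j$ to agent 2.

Take any equilibrium of the empirical game, with values $V_1,V_2$. Discounted continuation values differ by at most $2/9$, so both agents play their first action at $o$. Hence $0\le V_1\le10/9$.

Let $n_i$ count the samples of leaf $i$ under that joint action, and let $\omega=\sum_in_i2^{-qi}$ have binary digits $\omega_1,\dots,\omega_d$. Since $n_i<2^q$, the digit $\omega_{qi}$ is the parity of $n_i$. We have $V_2(x_0)=\kappa\omega'$, where

$$
\omega'=\omega+2^{-d-1}+\gamma\sum_in_iV_2(y_{qi}).
$$

Starting at any $y_j$, the rewards of agent 2 have modulus at most $\kappa$ for the first $d$ steps. Thus $|V_2(y_j)|\le2\gamma^d$, which gives $\omega<\omega'<\omega+2^{-d}$.

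We show by induction that

$$
V_2(x_j)=\kappa\gamma^{3j}\Big(\omega'-\sum_{i\le j}\omega_i2^{-i}\Big).
$$

Let $v=V_2(x_{j-1})$. By the induction hypothesis, $v>t_j$ if $\omega_j=1$ and $v<t_j$ otherwise. Agent 2 therefore takes the one-step path at $y_j$ exactly when $\omega_j=1$, and

$$
1-\omega_j\le V_1(y_j)\le1-\omega_j+1/9.
$$

Agent 1 takes the one-step path at $x_j$ exactly when $V_1(y_j)>1/2$, that is, when $\omega_j=0$. In both cases $V_2(x_j)=\gamma^3(v-\omega_jt_j)$, which completes the induction.

The expected fraction of samples that share their leaf with another sample is below $1/10$. With probability at least $1/2$, this fraction is at most $1/5$. The empirical value of entering is then at most $\gamma^3(1/5+1/9)<\gamma^3/2$, so agent 1 quits.

At least $9/10$ of the leaves are unsampled and have $\omega_{qi}=0$. In the true game, entering is therefore worth at least $0.9\gamma^3$. The gain from deviating is at least $0.4\gamma^3$, which is $2\cdot10^{-4}$ after rescaling. ∎

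## Appendix B: Proof of Lemma 1

We follow Fink's existence argument [24]. The pairs $(\pi,V)$ with $V_k\in[0,B_k]^{\mathcal X}$ form a compact convex set. Map $(\pi,V)$ to the set of $(\pi',V')$ such that $V_k'=\mathbb E_\pi Q_k$ and each $\pi_k'(x)$ maximizes $(\mathbb E_{(\pi_k',\pi_{-k})}Q_k)(x)$.

These sets are nonempty and convex. The graph is closed because $Q_k$ is continuous in $V_k$. Kakutani's theorem gives a fixed point, which satisfies (5).

In the team case, apply Brouwer's theorem to $V\mapsto\max_\nu\mathbb E_\nu Q$ and choose a maximizing tuple of moves at each $x$. ∎

## Appendix C: Proof of Proposition 2

**Step 1: A concentration event.** Since $2^L<2n$, the abort rule allows at most $4n|\mathcal S||\mathcal A|$ rounds. Each has at most $2L(L+1)KT|\mathcal S||\mathcal A|$ checks, and $2L(L+1)\le n$. A run therefore makes at most $J=4KT(n|\mathcal S||\mathcal A|)^2$ checks. Put $M=2J+1$. Then $M\le(nKT|\mathcal S||\mathcal A|)^3$, so $e^{-\iota}\le\delta M^{-4}$.

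Fix a pair $(s,a)$. At the end of the run, define

$$
u_l=\sum\chi\,w_l\,c,\qquad u_l'=\sum\chi\,w_{l+1}\,c\quad(l<L).
$$

Both sums range over the updates of level $l$, with the weights taken just before each update. The *test functions* of batch $l$ are $u_l$, the function $u_{l-1}'$ if $l>1$, and all queries checked at this pair. There are at most $M$ of them.

Condition on all samples outside batch $l$ of this pair. That batch affects the run only through the checks of levels $l-1$ and $l$ of the pair, and at most $2^{l+1}$ of these fail. A *script* lists the positions of these failures among all checks, together with their signs. There are at most $M^{2^{l+1}}$ possible scripts.

For each script, simulate the algorithm with the outcomes of those checks read from the script. The simulated run obeys the same abort rule, and its test functions do not depend on batch $l$. The actual run coincides with the simulation of its own script.

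For a fixed function $u$, Bernstein's inequality gives

$$
|\hat P_lu-Pu|\le\sqrt{\frac{2b\,Pu^2}{n_0}}+\frac{2b\|u\|_\infty}{n_0}\tag{9}
$$

with probability at least $1-2e^{-b}$. Take $b=2^l\iota$. The probability that (9) fails for some test function of some script is at most

$$
2M^{2^{l+1}+1}e^{-2^l\iota}\le2\delta/M.
$$

There are $L|\mathcal S||\mathcal A|\le M/2$ batches in all. So with probability at least $1-\delta$, every batch satisfies (9) for all its test functions in the actual run. We work on this event. Since $n_0\ge n/(2L)$,

$$
\frac{2^l\iota}{n_0}\le\frac{2^{l+1}\tau}{2^{20}L^2\lambda}.\tag{10}
$$

**Step 2: Queries that pass.** Call a query *admissible* if $Pc^2\le\tau$. Suppose an admissible query passes at all levels. Level 1 has at most two updates, so $w_1\equiv1$. The targets telescope to $\hat P_1c$, and hence $|F(c)-\hat P_1c|\le L\theta=\tau/8$. By (9) and (10) with $l=1$, we also have $|\hat P_1c-Pc|\le\tau/8$. Therefore

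$$
|F(c)-Pc|\le\tau/4.\tag{11}
$$

**Step 3: Chains.** Consider the chain of a function $f$ with variance $\sigma^2$, and put $e_j=P(f-\mu_j)^2$. If $e_j\le v_j$, then $c_j$ and $c_j^2$ are admissible. This condition holds for $j=0$.

Suppose it holds for $j$ and both queries pass. By (4) and (11),

$$
|\mu_{j+1}-Pf|\le\tfrac14\sqrt{\tau v_j},\qquad
\min\{1,e_j+\tau\}\le v_{j+1}\le e_j+\tfrac12v_j+\tau.
$$

It follows that $e_{j+1}\le\sigma^2+\tau/16\le e_j+\tau$. As $e_{j+1}\le1$, we get $e_{j+1}\le v_{j+1}$.

A query is checked only after all earlier queries of its chain have passed. Hence *every checked query is admissible*.

If the whole chain passes, then $v_{j+1}\le\sigma^2+\frac{17}{16}\tau+\frac12v_j$ for $j\ge1$. Since $v_1\le1$ and $2^{1-L}\le\tau$, this gives $v_L\le2\sigma^2+4\tau$. Consequently

$$
|\mathrm{Est}_{s,a}(f)-Pf|\le\tfrac14\sqrt{\tau v_L}\le\sqrt\tau\,\sigma+\tau.
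$$

This proves (6), provided that the algorithm does not abort.

**Step 4: The signed queries are balanced.** For $\eta\sim\mathcal N(0,1/\tau)$,

$$
\mathbb E\,e^{\eta g-\eta^2N/2}=\sqrt{\frac{\tau}{N+\tau}}\,\exp\frac{g^2}{2(N+\tau)}.
$$

Because $\cosh y\le e^{y^2/2}$ for all real $y$, the average of the two numbers $\Phi(g\pm c,N+c^2)$ is at most $\Phi(g,N)$. An update of level $l$ therefore increases its potential by at most $\chi F_l(c)<\chi D_l(c)-\theta$.

Suppose that level $l$ of some pair causes an abort, and let $m=2^l$ be its number of updates. Its potential starts at $\theta$ and stays positive. Summing over the updates gives

$$
\hat P_lu_l-\hat P_{l+1}u_l'=\sum\chi D_l(c)>(m-1)\theta\ge m\theta/2,\tag{12}
$$

with the term $\hat P_{l+1}u_l'$ omitted if $l=L$.

Since $|D_l|\le2$, the potential never exceeds $3m\le6n$. Also $N_l+\tau\le3n$ and $\theta,\tau\ge1/n$. Each exponential in $\Phi$ is thus at most $11|\mathcal S|n^3\le e^\lambda$. At all times, pointwise on $\mathcal S$,

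$$
g_l^2\le2\lambda(N_l+\tau).\tag{13}
$$

The weights can only change from one to zero, and both $w_l$ and $w_{l+1}$ vanish once $N_l>\Lambda$. So each of $u_l(s')$ and $u_l'(s')$ equals $g_l(s')$ at some time when $N_l(s')\le\Lambda+1$. Admissibility gives $PN_l\le m\tau$ at the end of the run. By (13), each $u\in\{u_l,u_l'\}$ satisfies

$$
\|u\|_\infty\le2\sqrt{\lambda\Lambda}=2^{10}\lambda L,\qquad Pu^2\le2\lambda(m+1)\tau\le3\lambda m\tau.\tag{14}
$$

**Step 5: No abort occurs.** If $l=L$, the left side of (12) is at most $2^{10}\lambda L$. But $m\theta/2\ge n\theta/2=2^{16}L^2\lambda\iota$, a contradiction.

Now let $l<L$. The functions $u_l$ and $u_l'$ agree outside the set where one of the final $N_{l-1},N_l,N_{l+1}$ exceeds $\Lambda$. These levels have at most $m/2$, $m$ and $2m$ updates, all with admissible queries. By Markov's inequality, the set has probability at most $7m\tau/(2\Lambda)$. Cauchy–Schwarz and (14) give

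$$
|P(u_l-u_l')|\le m\tau\sqrt{42\lambda/\Lambda}\le\frac{m\tau}{64L}=\frac{m\theta}8.
$$

By (9), (10) and (14), each of $|\hat P_lu_l-Pu_l|$ and $|\hat P_{l+1}u_l'-Pu_l'|$ is at most

$$
\frac{m\tau}{L}\left(\frac{\sqrt{24}}{2^{10}}+\frac1{2^7}\right)\le\frac{m\theta}8.
$$

The left side of (12) is therefore at most $3m\theta/8$, again a contradiction. ∎

## Appendix D: Proof of Theorem 2

If $\tau>1$, both bounds follow from $\mathrm{err}_k\le B_k$. Otherwise, work on the event of Proposition 2. Fix $k$, drop it from the notation, and write $(\pi,V)$ for the output. Put $H=1/(1-\gamma)$ and $\xi(z)=Q(z)-Pf_z$.

Let $\nu$ be any profile with $\mathbb E_\nu Q\le V$. Let $P_\nu$ and $\bar r$ be its transition matrix and mean reward on $\mathcal X$. Define $G=(I-\gamma P_\nu)^{-1}$, a nonnegative matrix with row sums $H$, and put $\bar b=\mathbb E_\nu|\xi|$. Then

$$
(I-\gamma P_\nu)V-\bar r=(V-\mathbb E_\nu Q)+\mathbb E_\nu\xi\ge-\bar b.\tag{15}
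$$

Applying $G$ gives $V^\nu\le V+G\bar b$. For $\nu=\pi$, the equality in (15) and (5) give $|V-V^\pi|\le G\bar b$.

By (5), we may take $\nu$ to consist of $\pi_{-k}$ and a best response of agent $k$. In the team case we may take a globally optimal profile. Consequently, if $G\bar b\le e$ for every such $\nu$, then

$$
V-e\le V^\pi\le V^{*,\pi}\le V+e,
$$

and $\mathrm{err}_k\le2e$. By (6), one valid choice is $e=H(\sqrt\tau\sigma_k+\tau B)$. This proves (8).

For (7), we use a form of the total variance argument of [8]. Fix $x$, and let $Y=f_z(s')$, where $z$ is drawn from $\nu$ at $x$ and $s'$ from the true kernel. Then

$$
\mathbb E_\nu\sigma_z^2\le\mathbb E(Y-V)^2=\mathbb EY^2-V^2+2V(V-\mathbb EY).
$$

Convexity gives $(r+\gamma v)^2\le r^2/(1-\gamma)+\gamma v^2$, so $\mathbb EY^2\le B\bar r+\gamma P_\nu V^2$. The left side of (15) equals $V-\mathbb EY$. Since $0\le V\le B$, it follows that $V(V-\mathbb EY)\le B(V-\mathbb EY+\bar b)$. Combining these bounds and dropping the term $-B\bar r$ yields

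$$
\mathbb E_\nu\sigma_z^2\le(I-\gamma P_\nu)(2BV-V^2)+2B\bar b.
$$

Hence $G\,\mathbb E_\nu\sigma_z^2\le B^2+2BG\bar b\le(B+G\bar b)^2$.

Put $\varepsilon=\sqrt{\tau H}$. By (6) and Cauchy–Schwarz,

$$
G\bar b\le\sqrt{\tau H\cdot G\,\mathbb E_\nu\sigma_z^2}+\tau HB\le\varepsilon(B+G\bar b)+\varepsilon^2B.
$$

If $\varepsilon\le1/4$, then $G\bar b\le2\varepsilon B$, so $\mathrm{err}_k\le4\varepsilon B$. If $\varepsilon>1/4$, the same bound follows from $\mathrm{err}_k\le B$. This proves (7). ∎

## Appendix E: Proof of Theorem 1

The probabilities $n^{-2}$ are summable. By Theorem 2 and the Borel–Cantelli lemma, almost surely (7) holds for all large $n$. This gives the stated rate.

The map $\pi\mapsto V_k^\pi$ is continuous. So is $\pi\mapsto V_k^{*,\pi}$, which is a maximum over finitely many deterministic policies. Every limit point $(\pi,V)$ of the outputs therefore satisfies $V_k=V_k^\pi=V_k^{*,\pi}$ for all $k$. The outputs lie in a compact set, so their distance to the equilibrium set tends to zero.

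In the team case $\pi^n$ is deterministic. There are finitely many deterministic profiles, so the losses of the suboptimal ones are bounded away from zero. Hence $\pi^n$ is optimal for all large $n$. ∎

## Appendix F: Proof of Theorem 3

Drop the index $k$, and put

$$
H=\frac1{1-\gamma},\qquad \Delta=\frac14\min\left\{1,\sqrt{\frac{H\ln(1/\delta)}n}\right\},\qquad q_i=\frac{1+i\Delta}{2H}\quad(i=0,1,2).
$$

The agent has two actions $a,a'$, and every other agent has one. State *on* pays the agent $R$. State *off* pays nothing and is absorbing. Action $a$ switches the system off with probability $q_1$. Action $a'$ does so with probability $q_2$ in system I and $q_0$ in system II.

A constant action is feasible for every cycle. The optimal value from *on* at phase zero is therefore $v_1$ in system I and $v_0$ in system II, where $v_i=R/(1-\gamma+\gamma q_i)\ge RH/2$. Moreover,

$$
v_0-v_1=\gamma(q_1-q_0)v_0v_1/R\ge\Delta RH/16.
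$$

So a value error below $\Delta RH/32$ identifies the system.

For a policy, let $p_t$ be the law of its action at time $t$ when the state is kept *on*. This law does not depend on the system. Put $\beta=\gamma(1-q_2)$ and $\bar p=(1-\beta)\sum_t\beta^tp_t$, and note that $1-\beta\le2/H$. Let $a^*$ be the better action, $q(\cdot)$ the switching probability, and $v$ the optimal value. Telescoping shows that the loss of the policy is

$$
\mathbb E\sum_t\gamma^t\mathbf 1\{s_t=\text{on}\}\,\gamma\big(q(a_t)-q(a^*)\big)v
\ge\frac{\gamma\Delta v}{2H}\cdot\frac{1-\bar p(a^*)}{1-\beta}
\ge\frac{\Delta RH}{16}\big(1-\bar p(a^*)\big).
$$

A loss below $\Delta RH/32$ thus forces $\bar p(a^*)>1/2$, which also identifies the system.

The Kullback–Leibler divergence between the two sample laws is at most

$$
\frac{n(q_2-q_0)^2}{q_2(1-q_2)}\le\frac{4n\Delta^2}H\le\frac14\ln\frac1\delta.
$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. One of them is therefore at least $\delta^{1/4}/4>\delta$. ∎
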